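# THE MINIMAX RATE FOR NORMAL LOCATION AND SCATTER UNDER OBLIVIOUS AND ADAPTIVE OUTLIERS, AND THE PRICE OF TYLER'S MODIFICATION OF THE MAD

Claude

*Autonomous unpublished manuscript*

Gather and Hilker showed in 1997 which modifications of the MAD give the Stahel–Donoho estimator the largest finite sample breakdown point. That criterion lets every outlier be fitted to the good observations, and it says nothing about the error before breakdown. We consider normal samples of size $n$ in dimension $p\ge2$ with $m$ outliers, of which at most $\ell\le m$ may depend on the sample. For a logarithmic affine invariant loss, the minimax risk of location and scatter over all estimators is finite exactly when $2m<n$ and $s=n-m-\ell-p\ge1$. Up to absolute constant factors it then equals
$$\log\frac n{n-2m}+\log\Big(1+\sqrt{\frac ps}\Big)+\Big(\frac1s-\frac1{p+s}\Big)\log\binom n{m+\ell}.$$
A projection estimator based on a new modification of the MAD attains this rate, using $\ell$ but not $m$. We also show that the breakdown point against outliers independent of a normal sample, if positive, and the usual breakdown point add up to at most $(n-p+1)/n$ at almost every sample. The implosion and explosion values of Gather and Hilker are exactly the optimal positive pairs for affine equivariant estimators. No computational efficiency is claimed.

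*AMS 2020 subject classifications.* Primary 62F35; secondary 62H12, 62C20.

*Key words and phrases.* Adaptive contamination, breakdown point, minimax rate, modification of the MAD, oblivious contamination, Stahel–Donoho estimator.

---

A scatter estimator implodes when it accepts a set of observations lying close to a hyperplane. Any $p$ good observations in $\mathbb R^p$ lie on a hyperplane, and outliers can be placed on it. This is why the dimension enters the bound $\lfloor(n-p+1)/2\rfloor/n$ of Davies (1987) for the breakdown point of affine equivariant scatter statistics.

Tyler (1994) guards against such hyperplanes by modifying the MAD. In the version of Gather and Hilker (1997), $\operatorname{mad}_k$ is the average of the absolute deviations from the median with ranks $\lceil(n+k)/2\rceil$ and $\lfloor(n+k)/2\rfloor+1$. The worst projection of a sample in general position has $p$ tied values. For this projection and $\max\{0,2p-n\}\le k\le p-1$, they obtain the implosion and explosion breakdown points
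$$\varepsilon_-(k)=\lfloor(n-2p+k+2)/2\rfloor/n,\qquad \varepsilon_+(k)=\lfloor(n-k+1)/2\rfloor/n. \tag{1}$$
The choice $k=p-1$ attains Davies' bound.

The outliers which cause implosion in their proof are copies of a good value. Gross errors in the model of Huber (1964), by contrast, are independent of the good observations. We determine how accurately normal location and scatter can be estimated in the presence of any numbers of outliers of the two kinds. As a consequence, each of the two numbers in (1) acquires an optimality property of its own.

Let $p\ge2$, $n\ge p+1$ and $0\le\ell\le m\le n$. Let $X_n=(x_1,\dots,x_n)$ be a sample from $N(\mu,\Sigma)$, with $\Sigma$ positive definite. We call $Y_n=(y_1,\dots,y_n)$ an *$(m,\ell)$-contaminated sample* if it arises in two steps.

1. At most $m-\ell$ observations are replaced, with positions and values independent of $X_n$. These are the *oblivious* outliers.
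2. At most $\ell$ observations are replaced by an arbitrary measurable, possibly randomized rule which may use all the data. These are the *adaptive* outliers.

Both steps may depend on $(\mu,\Sigma)$ and on the estimator. An $(m,0)$-contaminated sample is also $(m,\ell)$-contaminated. For an estimator $(t,V)$ of location and scatter we use the loss
$$L=\big\|\log(\Sigma^{-1/2}V\Sigma^{-1/2})\big\|+\log\big(1+|\Sigma^{-1/2}(t-\mu)|\big), \tag{2}$$
where $\|\cdot\|$ is the operator norm and $L=\infty$ if $V$ is singular. Small values of $L$ are equivalent to the usual relative errors, and $L\to\infty$ is breakdown. The minimax risk is
$$\mathcal R(n,p,m,\ell)=\inf_{(t,V)}\sup EL.$$
The infimum is over all measurable estimators, equivariant or not. The supremum is over all $(\mu,\Sigma)$ and all $(m,\ell)$-contaminations.

We begin with the scale statistic. For $S\subset\{1,\dots,n\}$ let $\bar y_S$ be the mean of the corresponding observations, and put
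$$v_S(a)^2=\frac1n\sum_{i\in S}(a'y_i-a'\bar y_S)^2.$$
This quantity increases with $S$. Extrema over $a$ are taken on the unit sphere $S_{p-1}$. For $|B|=p+1$ let $D(B)$ be the volume of the simplex with vertices $y_i$, $i\in B$.

Fix $\ell$. Call an integer $h$ *admissible* if $n/2<h\le n-\ell$ and $s_h=h-\ell-p\ge1$. Each set $S$ of admissible size $h$ receives an affine invariant penalty $\kappa(S)$. If $s_h\ge2$, let
$$\kappa(S)=\max\big\{v_S(a)/v_B(a):\ a\in S_{p-1},\ B\subset S,\ |B|=p+\lceil s_h/2\rceil\big\}, \tag{3}$$
with $\kappa(S)=\infty$ if a denominator vanishes. If $s_h=1$, let $\kappa(S)$ be the least $K\ge1$ for which there is a set $A$ of at most $\ell$ indices outside $S$ such that
$$D(F\cup\{i\})\le K\,D(F\cup\{j\}) \tag{4}$$
for all distinct $i,j\in S$ and all $p$-sets $F\subset\{1,\dots,n\}$ disjoint from $A\cup\{i,j\}$. In this case we put $\kappa(S)=\infty$ if there is no such $K$ or if the points of $S$ are not in general position. Now define
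$$\sigma_h(a)=\min\{\kappa(S)v_S(a):\ |S|=h,\ \kappa(S)<\infty\},\qquad \min\emptyset=\infty. \tag{5}$$

Without the penalty, (5) is the least trimmed squares scale of Rousseeuw (1984). The penalty (3) allows a subset to appear flat only if its hyperplane is already determined by a part of it. Good observations outside that part are unlikely to lie near the hyperplane. Condition (4) serves the same purpose when no observation can be spared. Write
$$\rho_h=1+\log\frac n{2h-n}+\log\frac n{s_h}+\frac1{s_h}\log\binom n{h-\ell},\qquad \nu_h=\min\{h-\lfloor n/2\rfloor,\ s_h\}.$$

**LEMMA 1.** *There is an absolute constant $C_0$ with the following property. Let $2m<n$ and $m+\ell+p<n$, and let $Y_n$ be an $(m,\ell)$-contaminated sample from $N(0,I)$. For every admissible $h$ and every $\tau\ge0$,*
$$P\big\{\min_a\sigma_h(a)<e^{-C_0(\rho_h+\tau)}\big\}\le2^{-\nu_h}e^{-\tau}. \tag{6}$$
*If moreover $h\le n-m$, then*
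$$P\big\{\max_a\sigma_h(a)>e^{C_0(\rho_h+\tau)}\big\}\le2^{-\nu_h}e^{-\tau}. \tag{7}$$

All proofs are collected in the Appendix. With $\Phi$ denoting the standard normal distribution function, our modification of the MAD is
$$\sigma(a)=\max\Big\{\frac{\operatorname{mad}_0(a'Y_n)}{\Phi^{-1}(3/4)},\ \min_{h\text{ admissible}}e^{C_0(\rho_h-6)}\sigma_h(a)\Big\}. \tag{8}$$
We pass to multivariate statistics by the projection method of Maronna, Stahel and Yohai (1992) and Tyler (1994). Let first $V$ and then $t$ minimize
$$\max_a\Big|\log\frac{a'Va}{\sigma(a)^2}\Big|\qquad\text{and}\qquad \max_a\frac{|a't-\operatorname{med}(a'Y_n)|}{(a'Va)^{1/2}}, \tag{9}$$
respectively. Both sets of minimizers are compact and convex. We select the $V$ of largest determinant, and the $t$ nearest to the sample mean in the Mahalanobis distance of $V$. If the scale is infinite we use the sample mean and covariance, here and below. The resulting estimator is affine equivariant and does not depend on $m$.

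**THEOREM 1.** *Let $p\ge2$, $n\ge p+1$, $0\le\ell\le m\le n$ and $s=n-m-\ell-p$.*

(a) *If $2m<n$ and $s\ge1$, then $cR\le\mathcal R(n,p,m,\ell)\le CR$, where $c,C>0$ are absolute constants and*
$$R=\log\frac n{n-2m}+\log\Big(1+\sqrt{\frac ps}\Big)+\Big(\frac1s-\frac1{p+s}\Big)\log\binom n{m+\ell}. \tag{10}$$
*The estimator (9) attains the upper bound.*

(b) *If $2m\ge n$ or $s\le0$, no estimator has a loss which is bounded in probability uniformly over the model. In particular, $\mathcal R(n,p,m,\ell)=\infty$.*

*The lower bound in* (a) *and assertion* (b) *hold for the scatter term of (2) alone.*

If $n-2m$ and $s$ are at least fixed fractions of $n$, then (10) has the order $m/n+\sqrt{p/n}$. The third term is the cost of not knowing which observations are good, and it can dominate near the boundary. For example, let $p$ and $m$ be proportional to $n$ and let $s$ be bounded. The risk is then of order $n$, whereas a clean sample of size $p+s$ has risk of order $\log n$.

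The condition $s\ge1$ can be written $(m-\ell)+2\ell<n-p$. Thus an oblivious outlier counts once and an adaptive outlier twice, like erasures and errors in coding theory, although the positions of neither are known.

We now return to (1). Let $\varepsilon^*(X_n;t,V)$ be the replacement breakdown point of Donoho and Huber (1983). This is the least fraction of points of $X_n$ whose replacement makes $|t|+\|\log V\|$ unbounded. Define the *oblivious breakdown point* $\varepsilon^\circ(t,V)$ as $m/n$, where $m$ is the least integer for which $L$ is not bounded in probability uniformly over $(\mu,\Sigma)$ and all $(m,0)$-contaminations.

The Stahel–Donoho estimator with scale $\sigma^*$ is the weighted mean and covariance with weights $w(r_i)$, where
$$r_i=\max_a|a'y_i-\operatorname{med}(a'Y_n)|/\sigma^*(a).$$
We assume that $w:[0,\infty)\to(0,\infty)$ is nonincreasing and that $r^2w(r)$ is bounded.

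**THEOREM 2.** *Let $p\ge2$ and $n\ge p+1$.*

(a) *Every estimator with $\varepsilon^\circ(t,V)>0$ satisfies $\varepsilon^\circ(t,V)\le\lfloor(n+1)/2\rfloor/n$ and*
$$\varepsilon^*(X_n;t,V)+\varepsilon^\circ(t,V)\le(n-p+1)/n\quad\text{for Lebesgue almost all }X_n. \tag{11}$$

(b) *Let $\max\{0,2p-n\}\le k\le p-1$, $h=\lfloor(n+k)/2\rfloor+1$, $\ell=h-p-1$ and $\delta>0$. The Stahel–Donoho estimator with scale $\max\{\operatorname{mad}_k(a'Y_n),\delta\sigma_h(a)\}$ has $\varepsilon^\circ=\varepsilon_+(k)$. It has $\varepsilon^*\ge\varepsilon_-(k)$ at every sample in general position, with equality almost everywhere.*

(c) *If an affine equivariant estimator has $\varepsilon^*\ge\varepsilon>0$ almost everywhere, then $\varepsilon\le\varepsilon_-(k)$ and $\varepsilon^\circ\le\varepsilon_+(k)$ for some $k$ as in* (b).

So Tyler's modification has a price which no other construction avoids. Every estimator attaining Davies' bound almost everywhere has $\varepsilon^\circ\le\lfloor(n-p+2)/2\rfloor/n$. For $n=100$ and $p=40$, the optimal pairs $(\varepsilon^*,\varepsilon^\circ)$ run from $(0.30,0.31)$ at $k=39$ to $(0.11,0.50)$ at $k=0$.

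The term $\delta\sigma_h$ in (b) cannot in general be omitted. Indeed, $\ell+2$ coincident oblivious outliers and any $p-1$ good observations lie on a hyperplane, and $\operatorname{mad}_k$ vanishes in its normal direction. At a given sample in general position, however, this term is inactive if $\delta$ is small enough.

The closest earlier result on rates is that of Chen, Gao and Ren (2018). For normal covariance matrices with bounded spectrum they obtain the operator norm rate $\varepsilon+\sqrt{p/n}$ in Huber's model. Their upper bound requires $\varepsilon<1/5$ and $p/n$ below a small constant. Minasyan and Zhivotovskiy (2023) treat small fractions of adaptive outliers. Peng and Neykov (2026) cover all fractions below $1/2$, for the normal mean under Euclidean loss. These results do not give the threshold in Theorem 1 or the third term of (10). The bounds of Davies (1987) and Davies and Gather (2005) concern $\varepsilon^*$ alone and assume equivariance.

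Canonne, Hopkins, Li, Liu and Narayanan (2023) separate oblivious from adaptive contamination for testing a mean. They remark that the two appear to have equal power in covariance estimation. Blanc and Valiant (2025) prove a general equivalence which allows a polynomial increase of the sample size. By Theorem 1 the two rates do agree when $m/n$ and $p/n$ are small, but the thresholds differ. For a fraction $\varepsilon<1/2$ of outliers, the critical ratio $n/p$ for bounded risk is $1/(1-\varepsilon)$ in the oblivious case and $1/(1-2\varepsilon)$ in the adaptive case.

The constants in Theorem 1 are not sharp, and the definition of our estimators involves a search over exponentially many subsets.

## APPENDIX

The letters $c,C$ denote positive absolute constants which may change from line to line. We use the inequality $\sum_{i\le d}\binom ni\le(en/d)^d$, $1\le d\le n$, and three known facts about a standard normal sample $X_n$.

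(F1) If $\sqrt nM$ is the operator norm of the data matrix, then $P(M>2+u)\le e^{-nu^2/2}$ for $u\ge0$ [Davidson and Szarek (2001), Theorem II.13].

(F2) The least singular value of a standard normal $N\times p$ matrix, $N\ge p\ge2$, is at most $u$ with probability at most $(e\sqrt Nu/d)^d$, where $d=N-p+1$ [Chen and Dongarra (2005); see Halko, Martinsson and Tropp (2011), Proposition A.3]. Hence a fixed set $B$ of $p+d$ observations satisfies $P\{\min_av_B(a)\le u\}\le(enu/d)^d$.

(F3) The largest difference between the empirical and true probabilities of a halfspace has expectation at most $C\sqrt{p/n}$ [Vershynin (2018), Theorem 8.3.23]. By the bounded differences inequality, it exceeds its expectation by $u$ with probability at most $e^{-2nu^2}$.

**PROOF OF LEMMA 1.** Condition on the positions and values of the oblivious outliers. Let $Z=(z_1,\dots,z_n)$ be the sample after the first step. Its points are independent standard normal on a fixed index set $G$ and constant elsewhere. Let $A_0$ be the set of indices changed in the second step, so that $|A_0|\le\ell$ and $|G\setminus A_0|\ge n-m$. All probability estimates below concern events determined before the second step.

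Let $u_d$ be the minimum of $v_B(a)$, computed from $Z$, over all $a$ and all $(p+d)$-sets $B\subset G$. By (F2),
$$P(u_d\le u)\le\binom n{p+d}(enu/d)^d. \tag{12}$$

*The case $s_h\ge2$.* Put $d=\lceil s_h/2\rceil$ and $r=\lfloor s_h/2\rfloor\ge s_h/3$. A $(p+d)$-set is obtained from an $(h-\ell)$-set by deleting $r\le d$ indices. Therefore $\binom n{p+d}\le\binom n{h-\ell}(en/d)^d$, and (12) is at most $(e^{C\rho_h}u)^d$.

If $h\le n-m$, any $h$-subset of $G\setminus A_0$ shows that $\sigma_h\le M^2/u_d$. Since $d\ge\nu_h/2$, inequality (7) follows from the last probability bound and from (F1) with $u=2+\tau$.

For (6), condition on further observations and remove them from $G$, so that its complement $G^c$ has exactly $\lfloor n/2\rfloor-\ell$ elements. Let $T$ be any fixed set of $h-\ell=p+s_h$ indices, and put $g=|T\cap G|$. Then
$$g\ge h-\lfloor n/2\rfloor\ge(2h-n)/2,\qquad |G^c\setminus T|=g-(h-\lfloor n/2\rfloor)<g.$$
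In particular, at most $(en/g)^{2g}$ sets $T$ have a given value of $g$.

Let $J$ consist of the first $\min\{g,r\}$ elements of $T\cap G$. Let $b_T$ be a unit vector minimizing $v_{T\setminus J}$ in the sample $Z$, chosen as a measurable function of the $z_i$, $i\in T\setminus J$. Since $|J|\le|T|/2$, the Cauchy–Schwarz inequality gives
$$n\,v_T(b_T)^2\ge\frac12\sum_{i\in J}(b_T'z_i-b_T'\bar z_{T\setminus J})^2.$$
Given the points outside $J$, the $b_T'z_i$, $i\in J$, are independent standard normal. Bounding their joint density by its maximum and using the volume of a Euclidean ball, we obtain
$$P\{v_T(b_T)\le u\}\le(2enu^2/|J|)^{|J|/2}. \tag{13}$$

The sum of (13) over all $T$ with a given $g\le r$ is at most $(e^{C\rho_h}u)^g$. The sum over all $T$ with $g>r$ is at most
$$\binom n{h-\ell}(2enu^2/r)^{r/2}\le(e^{C\rho_h}u)^r.$$
All these exponents are integers not smaller than $\nu_h/3$. If $e^{C\rho_h}u=e^{-\tau}/64$, it follows that
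$$P\{\min_Tv_T(b_T)\le u\}\le3(e^{-\tau}/64)^{\lceil\nu_h/3\rceil}\le2^{-\nu_h}e^{-\tau}.$$

Now let $|S|=h$ and $\kappa(S)<\infty$ in the sample $Y_n$. Choose $T\subset S\setminus A_0$ of size $h-\ell$. The samples $Y_n$ and $Z$ agree on $T$, and $|T\setminus J|\ge p+d$. By monotonicity and (3), for every unit vector $a$,
$$\kappa(S)v_S(a)\ge\kappa(S)v_{T\setminus J}(b_T)\ge v_S(b_T)\ge v_T(b_T).$$
This proves (6).

*The case $s_h=1$.* Here $h=p+\ell+1\le n-m$ and $\nu_h=1$. We use the original set $G$. Let $K_0\ge1$ be the least constant for which (4) holds in $Z$ for all distinct $i,j\in G$ and all $p$-sets $F$ containing neither. We claim that
$$u_1/(nK_0)\le\sigma_h(a)\le K_0M\qquad\text{for all }a\in S_{p-1}. \tag{14}$$
This claim is deterministic. It requires only that $K_0<\infty$, that the points of $G$ be in general position, and that $|A_0|\le\ell$ and $|G\setminus A_0|\ge h$.

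For the upper bound take an $h$-subset of $G\setminus A_0$ and use $A=A_0$ in (4).

For the lower bound let $\kappa=\kappa(S)<\infty$, with associated set $A$. Choose $(p+1)$-sets $B\subset S\setminus A_0$ and $B_0\subset G\setminus(A\cup A_0)$. As $h>n/2$, there is an index $o\in S\cap(G\setminus A_0)$. All these indices avoid $A\cup A_0$. Write $B-i+j$ for the set obtained by exchanging $i$ for $j$. We show that
$$D(B-i+j)\le\kappa K_0D(B),\qquad i\in B,\ j\in B_0\setminus B.$$
This is immediate if $j\in S$ or $i\in G$. Otherwise $i,j,o$ are distinct, and
$$\begin{aligned}D(B-i+j)&\le K_0D(B-i+o)\le K_0\kappa D(B)&&\text{if }o\notin B,\\ D(B-i+j)&\le\kappa D(B-o+j)\le\kappa K_0D(B)&&\text{if }o\in B.\end{aligned}$$
Since $D(B)>0$, Cramer's rule shows that every point of $B_0$ has barycentric coordinates of modulus at most $\kappa K_0$ with respect to $B$. The Cauchy–Schwarz inequality yields
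$$u_1\le v_{B_0}(a)\le(p+1)\kappa K_0v_B(a)\le nK_0\,\kappa v_S(a),$$
and (14) follows.

It remains to bound $K_0$. Fix $i,j,F$ and condition on the points of $F$. If they are affinely dependent, both volumes in (4) vanish. Otherwise their ratio is $|\xi_i-b|/|\xi_j-b|$, with $b$ fixed and $\xi_i,\xi_j$ independent standard normal. If this ratio exceeds $K\ge2$, then $|\xi_j-b|\le|\xi_i-\xi_j|/(K-1)$. Given $\xi_i-\xi_j$, the density of $\xi_j$ is at most $\pi^{-1/2}$, so the event has probability at most $3/K$. Thus
$$P(K_0>K)\le3n^2\binom n{p+1}\Big/K. \tag{15}$$
As $\rho_h\ge1+\log n+\log\binom n{p+1}$, inequalities (6) and (7) follow from (F1), (12), (14) and (15). □

The next lemma provides the third term of (10). It shows that a very flat normal sample, mixed with oblivious outliers, can resemble a clean normal sample which is much less flat. Second moment calculations with a random spike are standard; see Perry, Wein, Bandeira and Moitra (2018). Here the usual standard normal reference law would lose a factor $\sqrt{N/m}$. We avoid this loss with a normal mixture related to the singular beta distributions of Uhlig (1994).

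**LEMMA 2.** *Let $s\ge1$, $\min\{p,m\}\ge8s$, $q=p+s$ and $N=q+m\le n$. Suppose that $\Lambda=\log\binom Nq\ge34s\log(en/s)$, and put $\eta=e^{-\Lambda/(10s)}$ and $\theta=1-\eta^2$. Define two laws of $N$ points in $\mathbb R^p$.*

*Under $P$, draw a $q$-set $S\subset\{1,\dots,N\}$ and $a\in S_{p-1}$ uniformly and independently. Then draw the points independently, from $N(0,I-\theta aa')$ on $S$ and from $N(0,I)$ elsewhere.*

*Under $Q$, draw $\psi\in\mathbb R^p$ with density proportional to $(1+|\psi|^2)^{-N/2}$. Then draw all points independently from $N(0,(I+\psi\psi')^{-1})$.*

*Then $\int(dP/dQ)^2\,dQ\le12$.*

**PROOF.** Let $P_0$ and $E_0$ refer to $N$ standard normal points, and put $W=\sum y_iy_i'$. Then
$$\frac{dQ}{dP_0}\propto\int e^{-\psi'W\psi/2}\,d\psi\propto(\det W)^{-1/2}.$$
Also $dP/dP_0=E_{S,a}\prod_{i\in S}f_a(y_i)$, where $f_a(y)=\eta^{-1}\exp\{-\theta(a'y)^2/(2\eta^2)\}$. With an independent copy $(S',b)$ of $(S,a)$, the integral in question is
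$$E_0(\det W)^{-1/2}\cdot E_{S,a,S',b}\,E_0\Big[(\det W)^{1/2}\prod_{i\in S}f_a(y_i)\prod_{i\in S'}f_b(y_i)\Big]. \tag{16}$$

Fix $S,a,S',b$ with $a\ne\pm b$. Put $\zeta=|S\setminus S'|$ and $H=1-\theta^2(a'b)^2$, so that $\eta^2\le H\le1$. The standard normal density multiplied by $f_af_b$ is $H^{-1/2}$ times the centered normal density with precision matrix $I+\theta\eta^{-2}(aa'+bb')$. Hence the inner expectation in (16) is
$$H^{-(q-\zeta)/2}\tilde E(\det W)^{1/2},$$
where under $\tilde E$ the points are independent and centered normal. Their covariance matrices act as the identity on the orthogonal complement of the plane spanned by $a,b$. Within this plane their traces are

- $2$ for the $m-\zeta$ points outside $S\cup S'$;
- $1+\eta^2$ for the $2\zeta$ points in exactly one of the two sets;
- $2\eta^2/H$ for the $q-\zeta$ points in both.

Choose an orthonormal basis whose first two vectors span the plane. By Gram–Schmidt orthogonalization, $(\det W)^{1/2}$ is the area spanned by the first two columns of the data matrix, multiplied by independent variables $\chi_{N-2},\dots,\chi_{N-p+1}$. The area is at most half the sum of the squared lengths of the two columns. Since $q\eta^2\le s\le m$, its expectation under $\tilde E$ is at most $m+q\eta^2/H\le2m/H$.

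Put $e_i=E\chi_i$. We have $\sqrt{i/2}\le e_i\le\sqrt i$, $e_Ne_{N-1}=N-1$ and $E\chi_i^{-1}=1/e_{i-1}$. Therefore
$$\frac{\tilde E(\det W)^{1/2}}{E_0(\det W)^{1/2}}\le\frac{2m}{(N-1)H},\qquad E_0(\det W)^{1/2}\,E_0(\det W)^{-1/2}=\frac{e_N}{e_{N-p}}\le\sqrt{\frac{2N}m}.$$
Consequently (16) is at most
$$\sqrt{\frac{2N}m}\ \frac{2m}{N-1}\ EH^{-(q-\zeta+2)/2}. \tag{17}$$

The variables $H$ and $\zeta$ are independent, and $(a'b)^2$ has the beta distribution with parameters $1/2$ and $(p-1)/2$. For integers $0\le u\le p-2$ this gives
$$EH^{-u/2}\le E\{1-(a'b)^2\}^{-u/2}=\frac{e_{p-1}}{e_{p-1-u}}\le\sqrt{\frac{2p}{p-1-u}}. \tag{18}$$
Moreover $P(\zeta=i)=\binom qi\binom mi e^{-\Lambda}$, and Vandermonde's identity yields
$$E\frac1{\zeta+1}=\frac{N+1}{(q+1)(m+1)}\le\frac N{pm}.$$

If $\zeta\ge8s$, apply (18) with $u=q-\zeta+2$, so that $p-1-u=\zeta-s-3\ge(\zeta+1)/4$. By Jensen's inequality, these values of $\zeta$ contribute at most $\sqrt{8N/m}$ to the expectation in (17).

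For the remaining values use $H\ge\eta^2$ and (18) with $u=p-2$. They contribute at most
$$P(\zeta<8s)\sqrt{2p}\,\eta^{-(s+4)}\le(en/s)^{16s}e^{-\Lambda}\,(en/s)^s\,e^{\Lambda/2}\le1.$$
Thus (17) is at most $2N(4+\sqrt2)/(N-1)$, which is less than $12$ because $N\ge17$. □

**PROOF OF THEOREM 1.** For part (a), write $n_0=n-2m$ and $q=p+s=n-m-\ell\ge n_0$. Denote the three terms of (10) by $R_1,R_2,R_3$.

*The upper bound.* By equivariance take $(\mu,\Sigma)=(0,I)$. Put
$$\gamma_1=\max_a|\log\sigma(a)|,\qquad\gamma_2=\max_a|\operatorname{med}(a'Y_n)|.$$
Comparing the minimizers in (9) with $I$ and $0$, we get $\|\log V\|\le4\gamma_1$ and $|t|\le2\gamma_2e^{4\gamma_1}$. Hence
$$L\le8\gamma_1+\log(1+2\gamma_2). \tag{19}$$

The value $h=n-m$ is admissible. Write $\rho,\nu$ for the corresponding $\rho_h,\nu_h$, and let $\tilde\sigma$ be the second term of the maximum in (8). The $\nu_h$ are distinct positive integers, so Lemma 1 gives
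$$P\{\min_a\tilde\sigma(a)<e^{-C_0(6+\tau)}\}\le e^{-\tau},\qquad P\{\max_a\tilde\sigma(a)>e^{C_0(2\rho-6+\tau)}\}\le2^{-\nu}e^{-\tau}. \tag{20}$$

For each $a$, fewer than $n_0/2$ of the numbers $|a'x_i|$ exceed $M\sqrt{2n/n_0}$. Thus more than $n/2$ of the $|a'y_i|$ obey this bound. It follows that
$$\gamma_2\le M\sqrt{2n/n_0},\qquad\operatorname{mad}_0(a'Y_n)\le2M\sqrt{2n/n_0}.$$
Together with (F1), (19) and (20), this yields
$$EL^2\le C\rho^2. \tag{21}$$
Furthermore,
$$\log\frac ns=\log\frac nq+\log\Big(1+\frac ps\Big)\le R_1+2R_2,\qquad\frac1s\log\binom nq=R_3+\frac1q\log\binom nq\le R_3+1+R_1.$$
Hence $\rho\le C(1+R)$. Fix a small absolute constant $c_1\le1/8$. If $\max\{p,m\}\ge c_1n$, then $R\ge c$, and (21) gives $EL\le CR$.

Suppose that $\max\{p,m\}<c_1n$. Then $\rho<3$ and $\nu\ge3n/8$. Let $\Delta$ be the largest difference, over open and closed halfspaces, between the empirical law of $Y_n$ and $N(0,I)$. By (F3), $E\Delta\le m/n+C\sqrt{p/n}$. If $c_1$ is small enough, (F3) and (20) show that the event
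$$\{\Delta\le1/100,\ \max_a\tilde\sigma(a)\le1\}$$
has probability at least $1-Ce^{-cn}$.

On this event, in every projection, $|\Phi(\operatorname{med})-1/2|\le\Delta$, and the normal probability of the interval $\operatorname{med}\pm\operatorname{mad}_0$ is within $2\Delta$ of $1/2$. Hence $\gamma_2\le C\Delta$ and $|\log\{\operatorname{mad}_0/\Phi^{-1}(3/4)\}|\le C\Delta$. Since $\tilde\sigma\le1$, also $\gamma_1\le C\Delta$, and (19) gives $L\le C\Delta$. By (21) and the Cauchy–Schwarz inequality, the complementary event contributes at most $Ce^{-cn}$ to $EL$. Thus $EL\le C(m/n+\sqrt{p/n})\le CR$.

For the rest of this proof $L$ denotes the scatter term of (2), and $\mathcal R$ its minimax risk.

*The lower bound $\mathcal R\ge cR_1$.* We use the two point argument for Huber's model, as in Chen, Gao and Ren (2018). Assume $m\ge1$ and define $\varepsilon$ by $n\varepsilon=\max\{m/4,m-2\sqrt m\}$. By Markov's or Chebyshev's inequality, a binomial $(n,\varepsilon)$ variable exceeds $m$ with probability at most $1/4$.

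Put $\omega=(1-\varepsilon)/(1-2\varepsilon)$. Let $f_1,f_2$ be the centered normal densities with covariance matrices $I$ and $\operatorname{diag}(1,\dots,1,\omega^2)$. Since $f_2\ge f_1/\omega$,
$$\int\max\{f_1,f_2\}\le2-1/\omega=1/(1-\varepsilon).$$
So there is a density $f$ with $f\ge(1-\varepsilon)f_i$ for $i=1,2$. For either $i$, a sample from $f$ is a sample from $f_i$ with a binomial number of oblivious outliers.

For one of the two parameters, $L\ge\log\omega$ with probability at least $1/2$. With probability at least $1/4$ this happens while there are at most $m$ outliers. Hence
$$\mathcal R\ge\tfrac14\log\omega\ge-\tfrac18\log(1-2\varepsilon).$$
If $n\le256n_0$, then $R_1\le2m/n_0\le2048\varepsilon$. Otherwise
$$1-2\varepsilon\le(n_0+4\sqrt m)/n\le4\sqrt{n_0/n}\le(n_0/n)^{1/4}.$$
In both cases $\mathcal R\ge cR_1$.

*The lower bound $\mathcal R\ge cR_2'$, where $R_2'=\log\{1+\sqrt{p/(s+\ell)}\}$.* Put $m$ outliers at the origin. Let the good observations be $(u_i,\beta'u_i+\xi_i)$, with $u_i\in\mathbb R^{p-1}$ and $\xi_i$ independent standard normal. Partition $V$ accordingly and put $\hat\beta=V_{11}^{-1}V_{12}$.

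The map $(u,v)\mapsto(u,v-\beta'u)$ takes $\Sigma$ to $I$. It takes $V$ to a matrix $\tilde V$ with eigenvalues in $[e^{-L},e^L]$ and with $\tilde V_{11}^{-1}\tilde V_{12}=\hat\beta-\beta$. Therefore
$$|\hat\beta-\beta|\le e^L(e^L-1)\le e^{2L}-1.$$

Under the prior $N(0,\omega^2I)$, the posterior of $\beta$ is normal with covariance matrix $(U'U+\omega^{-2}I)^{-1}$, where $U$ has rows $u_i'$. By Anderson's (1955) inequality, the posterior probability of a ball of given radius is largest when the ball is centered at the posterior mean. Letting $\omega\to\infty$, we obtain
$$\mathcal R\ge\tfrac12E\log\{1+|(U'U)^{-1/2}\xi|\},$$
where $\xi$ is standard normal and independent of $U$. The squared norm is distributed as a ratio $\chi^2_{p-1}/\chi^2_{s+\ell+2}$ of independent variables. It exceeds $cp/(s+\ell)$ with probability at least $c$. Thus $\mathcal R\ge cR_2'$, and in particular $\mathcal R\ge c\sqrt{p/n}$.

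*Completion of the lower bound.* Let $K\ge8$ be a large absolute integer, fixed in the third case below.

First suppose that $p\le Ks$. Then $R_2\le C\sqrt{p/q}$ and $R_3\le C(p/q)\log(en/q)$. Both are at most $C\sqrt{p/n}$ if $q\ge n/2$, and at most $CR_1$ otherwise. So $R\le C(R_1+R_2')$.

Next suppose that $p>Ks$ and $m\le Ks$. Then $R_2\le CR_2'$ and $n\le4p$. Also $R_3\le2K\log(en/s)\le CR_2$. Again $R\le C(R_1+R_2')$.

Finally suppose that $p>Ks$ and $m>Ks$. Put $N=n-\ell=q+m$ and $\Lambda=\log\binom Nq$. Since $N\ge n/2$ and $N\ge2Ks$,
$$\frac\Lambda s\ge K\log\frac N{Ks}\ge\frac K{1+\log_2(2eK)}\log\frac{en}s.$$
Fix $K$ so that the last coefficient is at least $50$. Then Lemma 2 applies and $\eta n/s\le e^{-5}<1/100$. Moreover $\binom nq\le\binom{q+2m}q\le\binom Nq^2$ and $R_2\le\log(en/s)$, so that $R_2+R_3\le3\Lambda/s$. It suffices to prove $\mathcal R\ge c\Lambda/s$.

Extend $P$ to $n$ points by drawing $\ell$ more from $N(0,I-\theta aa')$. This is a mixture of $(m,0)$-contaminated normal samples with $\lambda_{\min}(\Sigma)=\eta^2$.

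Extend $Q$ by drawing the last $\ell$ points from their conditional law under $P$, given the first $N$. This is a mixture of normal samples with $\ell$ adaptive outliers. The two extensions have the same likelihood ratio as before. Under $Q$, the vector $\psi$ is distributed as a standard normal vector divided by an independent $\chi_{N-p}$. Hence
$$E_Q\,\lambda_{\min}(\Sigma)^{-1}=1+\frac p{m+s-2}\le\frac ns,$$
and $Q\{\lambda_{\min}(\Sigma)<\eta\}<1/100$.

Consider the event $\mathcal E=\{\lambda_{\min}(V)\le\eta^{3/2}\}$, and note that $L\ge|\log\{\lambda_{\min}(V)/\lambda_{\min}(\Sigma)\}|$. If $P(\mathcal E)\le1/2$, then $L\ge\frac12\log(1/\eta)$ with $P$-probability at least $1/2$. Otherwise Lemma 2 and the Cauchy–Schwarz inequality give $Q(\mathcal E)\ge1/48$. The same loss then occurs with $Q$-probability at least $1/48-1/100$. In either case $\mathcal R\ge c\log(1/\eta)\ge c\Lambda/s$. This proves (a).

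*Part* (b). Suppose that $L$ is uniformly bounded in probability under $(m,0)$-contamination, and put $h=n-m$. We show the following.

(i) $2m<n$ and $h\ge p+1$.

(ii) There are randomized rules, each replacing $h-p$ points of a standard normal sample, along which $\lambda_{\min}(V)\to0$ in probability.

Boundedness under $(m,\ell)$-contamination then also forces $\ell<h-p$, that is, $s\ge1$.

If $2m\ge n$, take $h$ points from $N(0,I)$, take $h$ points from $N(0,\eta^2I)$, and put the rest at zero. This is an $(m,0)$-contaminated sample for both parameters. Letting $\eta\to0$ gives a contradiction.

Now let the last $m$ points be independent standard normal outliers. Let the first $h$ points be
$$(u_i,\ \beta_0+\beta'u_i+\eta\xi_i),$$
where $(\beta_0,\beta)$, the $u_i$ and the $\xi_i$ are independent standard normal. Given $(\beta_0,\beta)$, these points form a normal sample with $\lambda_{\min}(\Sigma)\le\eta^2$. By hypothesis, $\lambda_{\min}(V)\to0$ in probability as $\eta\to0$.

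Let $Z$ consist of the first $\min\{h,p\}$ points and the outliers. Given the $u_i$, the last coordinates of those first points are centered normal with covariance matrix $\tilde U\tilde U'+\eta^2I$, where $\tilde U$ has rows $(1,u_i')$. The matrix $\tilde U\tilde U'$ is almost surely nonsingular. By Scheffé's lemma, the law of $Z$ converges in total variation to a law with an almost everywhere positive density.

For $\delta>0$ put $g_\eta(Z)=P\{\lambda_{\min}(V)>\delta\mid Z\}$. Its expectation tends to zero under the law of $Z$, and hence under the limit law. By absolute continuity it also tends to zero when $Z$ is standard normal.

If $h\le p$, then $Z$ is the whole sample, and $V$ is singular at almost every clean sample. This contradicts the hypothesis and proves (i). For (ii), redraw the points $p+1,\dots,h$ of a standard normal sample from their conditional law given $Z$ in the model just described. □

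**PROOF OF THEOREM 2.** (a) Apply (i) and (ii) with $m=n\varepsilon^\circ-1$. The first bound is $2m<n$. By (ii), after passing to an almost surely convergent subsequence, replacement of $n-m-p$ points can make $\lambda_{\min}(V)$ arbitrarily small at almost every $X_n$. Thus $n\varepsilon^*\le n-m-p$ almost everywhere, which is (11).

(b) The restrictions on $k$ give $\ell\ge0$ and $n<2h\le n+p+1$. Hence $h$ is admissible, $s_h=1$, and $m=n-h\ge\ell$.

Whenever the conditions for (14) hold, $h$ unchanged observations have norm at most $M\sqrt n$. In every projection we therefore have $|\operatorname{med}|\le M\sqrt n$ and $\operatorname{mad}_k\le2M\sqrt n$. By (14) the scale lies between two positive bounds. These bounds, and those in the next paragraph, depend on the data only through $M$, $K_0$ and $1/u_1$, and remain under control as long as these three quantities are bounded.

We now argue as in Tyler (1994). The $h$ unchanged observations have bounded outlyingness, so their weights are at least some $w_0>0$. Every $|y_i|$ is bounded by a constant multiple of $1+r_i$. Thus $w(r_i)|y_i|^2$ is bounded, and so are $t$ and $V$. Finally,
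$$\lambda_{\min}(V)\ge w_0u_1^2/w(0).$$

For a fixed $X_n$ in general position with at most $\ell$ points replaced, take $Z=X_n$ and $G=\{1,\dots,n\}$. Then $M$, $K_0$ and $1/u_1$ are finite and depend only on $X_n$. Hence $\varepsilon^*\ge(\ell+1)/n=\varepsilon_-(k)$.

For $(m,\ell)$-contaminated standard normal samples, the same three quantities are uniformly bounded in probability by (F1), (12) and (15). By equivariance, $\varepsilon^\circ\ge(m+1)/n=\varepsilon_+(k)$. Since $\varepsilon_-(k)+\varepsilon_+(k)=(n-p+1)/n$, part (a) gives the asserted equalities.

(c) Put $\ell=\lceil n\varepsilon\rceil-1$. The supremum of the loss over all replacements of $\ell$ points is almost surely finite. By equivariance its distribution does not depend on $(\mu,\Sigma)$. Thus $m=n\varepsilon^\circ-1\ge\ell$. By (a), $2m<n$ and $2\ell\le m+\ell\le n-p-1$.

Put $h=\max\{\lfloor n/2\rfloor,\ p+\ell\}+1$. Then $h\le n-m$ and
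$$\max\{\lfloor n/2\rfloor,p\}+1\le h\le\lfloor(n+p+1)/2\rfloor.$$
This is exactly the range of the values $h$ in (b). For a corresponding $k$ we have $n\varepsilon_-(k)=h-p\ge\ell+1$ and $n\varepsilon_+(k)=n-h+1\ge m+1$. □
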